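# On the Bahncard problem for frequent and sporadic travelers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer recommended one Bahncard algorithm to frequent travelers and another to sporadic travelers. We study how far his competitive ratios can be improved if the traveler knows to which group she belongs. We allow additive constants and assume an oblivious adversary. If the total ticket price per validity period has a known upper bound, we determine the optimal deterministic and randomized ratios. If it has a known lower bound, we determine the optimal deterministic ratio. For a card which gives free travel, this ratio remains 2, however large the lower bound is. If such a card pays off in every period, the optimal randomized ratio lies between $(1+\cot\frac12)/2\approx1.415$ and $1/\ln2\approx1.443$. The smaller value is exact if tickets of at least the break-even price occur less than one period apart and each comes with the date of the next. These bounds, including the exact one, are extended to every price reduction factor $\beta<1$.

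*Keywords:* Bahncard Problem; Competitive analysis; Lower bound; Randomized online algorithm

## 1. Introduction

The *Ski-Rental Problem* is difficult only because the skier does not know whether buying will pay off. Its optimal competitive ratios are 2 and, with randomization, $e/(e-1)$ [10]. Both drop to 1 if the season is known to reach the break-even point.

In Fleischer's *Bahncard Problem* $\mathrm{BP}(C,\beta,T)$ [6], a card of price $C$ multiplies ticket prices by $\beta$ during a period of length $T$, which we call a year. The break-even point is $c_{\rm crit}=C/(1-\beta)$. Fleischer proved that the optimal deterministic ratio is $2-\beta$. He also gave the randomized lower bound $e/(e-1+\beta)$, which Karlin, Kenyon and Randall [9] showed to be tight. Both lower bounds are ski-rental arguments involving a single card.

Of his two optimal deterministic algorithms, Fleischer suggested `OSUM` for frequent travelers and `SUM` for sporadic ones. In this paper we turn these descriptions into promises about the input. A traveler is *$m$-frequent* if her tickets in every year total at least $m\,c_{\rm crit}$, and *$M$-sporadic* if they total at most $M\,c_{\rm crit}$. For $m\ge1$, every card pays off and the ski-rental argument disappears. We show that much of the difficulty remains, because she must still decide when each card should start.

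Our lower bounds for $m\ge1$ hold even for an *$m$-anchored* traveler, whose single tickets of price at least $m\,c_{\rm crit}$ are less than a year apart. They also hold if each such trip *announces* the date of the next one. Put
$$R(\lambda,\mu)=\frac{(1-\beta)+\beta\mu}{(1-\beta)\lambda+\beta\mu},\qquad \lambda^*=1-\frac{1-\sin1}{\cos1}=\frac{2}{1+\cot\frac12}\approx0.7066,$$
and $\delta=\min\{M-1,1\}$. For $\beta<1$, with additive constants allowed, we obtain the following optimal ratios.

| Traveler | Deterministic | Randomized (oblivious adversary) |
|---|---|---|
| $M$-sporadic, $M>1$ | $\min\{2-\beta,\frac{M}{1-\beta+\beta M}\}$ | $R(1-\delta e^{-\delta},1)$ |
| $m$-frequent, $0<m<1$ | $1+\frac{1-\beta}{1+\beta m}$ | not treated |
| $m$-frequent, $m\ge1$ | $1+\frac{1-\beta}{1-\beta+2\beta m}$ | between $R(\lambda^*,m+1)$ and $R(\ln2,m)$ |
| $m$-anchored, $m\ge1$ | as above | between $R(\lambda^*,m+1)$ and $R(\ln2,m+1)$ |
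| $m$-anchored with announcements | as above | $R(\lambda^*,m+1)$ |

For the German Bahncard ($\beta=\frac12$) and a 1-anchored traveler, the deterministic ratio falls from $\frac32$ to $\frac43$. The randomized ratio falls from about 1.225 to between 1.108 and 1.114. For $\beta=0$, we also show that randomization becomes asymptotically useless as the gaps between expensive tickets shrink.

The closest earlier result is by Zhao et al. [13]. Given the exact total price of the coming year, their algorithm `FSUM` is $2/(1+\beta)$-competitive. This yields our deterministic upper bound at $m=1$. Other work on predictions includes [2,12]. For ski rental without expiry, a known horizon was studied in [5,8]. A known minimum season was studied in [11], where a formula of the same shape as our randomized sporadic ratio appears. We are not aware of earlier lower bounds for frequent travelers.

We use the standard dual program and rounding of fractional purchases [2–4]. Our sporadic algorithm is a capped version of the multiplicative update of [2,3], and Lemma 4 uses the fixed-point method of [1,7]. The main new ingredients are the nested request sequences in Theorems 5 and 12 and the algorithms analyzed in Lemma 8.

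Section 2 fixes the notation and Section 3 collects tools for estimating the offline cost. Sections 4 and 5 treat deterministic and randomized algorithms.

## 2. Definitions

Let $0\le\beta<1$. We choose units with $T=1$ and $c_{\rm crit}=1$, so $C=1-\beta$. The input $\sigma$ is a finite sequence of requests $(t_i,p_i)$ with times $0\le t_1<t_2<\cdots$ and prices $p_i\ge0$. Let $H$ be the time of the last request and $p=\sum_ip_i$.

Cards are bought at requests. A card bought at time $t$ *covers* the requests in $[t,t+1)$. A covered request costs $\beta p_i$, and any other request costs $p_i$. The *net cost* $\mathrm{net}_{\mathtt A}$ of an algorithm `A` is its number of cards plus the total price of its uncovered requests. Its actual cost is then
$$c_{\mathtt A}=\beta p+(1-\beta)\,\mathrm{net}_{\mathtt A}.\tag{1}$$
Thus an optimal offline algorithm `OPT` minimizes both costs. For randomized algorithms, both symbols denote expectations.

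`A` is *$\rho$-competitive* on a class of sequences if $c_{\mathtt A}\le\rho\,c_{\mathtt{OPT}}+O(1)$ on that class. The constant does not depend on $\sigma$. It is absent in [6]; here it absorbs the first and the last year. We consider three classes.

- $\sigma$ is *$M$-sporadic* if the prices in every interval $[t,t+1)$ sum to at most $M$.
- $\sigma$ is *$m$-frequent* if the prices in $[t,t+1)$ sum to at least $m$ whenever $0\le t\le H-1$.
- For $m\ge1$, call a request *large* if its price is at least $m$. Then $\sigma$ is *$m$-anchored* if a large request occurs before time 1, consecutive large requests are less than 1 apart, and the last request is large.

Every $m$-anchored sequence is $m$-frequent. *With announcements*, the algorithm is told the time of the first large request at the start. With each large request, it is told the time of the next one, if there is one.

For a ratio $\rho\ge1$ we always write $\kappa=(\rho-1)\beta/(1-\beta)$.

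**Observation 1.**

(a) *We may assume that an online algorithm never buys while it holds a valid card.*

(b) *If $\mathrm{net}_{\mathtt A}\le\rho\,\mathrm{net}_{\mathtt{OPT}}+\kappa p+O(1)$, then `A` is $\rho$-competitive.*

(c) *If $\rho=R(\lambda,\mu)$, then $\rho\lambda+\kappa\mu=1$.*

**Proof.** (a) Simulate the algorithm, and buy at a request iff the simulation covers it and we hold no valid card. Our purchases are at least 1 apart, so they correspond to distinct simulated cards. Part (b) follows from (1), and (c) follows by substitution. □

## 3. The optimal offline cost

Call weights $y_i$ *admissible* if $0\le y_i\le p_i$ and every interval $[t,t+1)$ has total weight at most 1.

**Lemma 2.** *For admissible weights, $\mathrm{net}_{\mathtt{OPT}}\ge\sum_iy_i$.*

**Proof.** Each card covers weight at most 1, and each uncovered request contributes $p_i\ge y_i$. □

The *greedy weights* are defined online by
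$$y_i=\min\Big\{p_i,\;1-\sum_{l:\;t_i-1<t_l<t_i}y_l\Big\}.$$
Let $Y(t)=\sum_{t_i\le t}y_i$. A request at time $t$ is *tight* if $Y(t)-Y(t-1)=1$.

**Lemma 3.** *The greedy weights are admissible, and $Y(t)-Y(t-1)\le1$ for all $t$. A request which is not tight has $y_i=p_i<1$. In a 1-frequent sequence with $H\ge1$, the first tight request occurs before time 1, consecutive tight requests are at most 1 apart, and the last one occurs at time $H-1$ or later.*

**Proof.** By induction, $y_i\ge0$ and $(t_i-1,t_i]$ has weight at most 1. If $t_i$ is the last request in a half-open interval $J$ of length 1, then all requests of $J$ lie in $(t_i-1,t_i]$. This proves the first statement. The second is immediate from the definition.

Suppose the prices in $J$ sum to at least 1. If $J$ had no tight request, it would have weight at least 1, and its last request would be tight after all. So $J$ contains a tight request. This applies to $[0,1)$. It also applies to $(a,a+1]$ for $0\le a<H-1$, since this interval has the same requests as $[a+\eta,a+1+\eta)$ for small $\eta>0$. □

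In our randomized lower bound, the offline algorithm will choose non-adjacent vertices of a path with random weights. Put
$$g=1-\lambda^*=\frac{1-\sin1}{\cos1},\qquad G(u)=\sin u+g\cos u\quad(0\le u\le1).$$
Since $\sin1+g\cos1=1$ and $g\sin1-\cos1=-g$, we have
$$G(0)=g,\qquad G(1)=1,\qquad G'(u)=G(1-u).\tag{2}$$
The function $G$ is positive, increasing and concave.

**Lemma 4.** *Let $V_1,\dots,V_n$ be independent and uniform on $[0,1]$. Let $W_n$ be the maximum of $\sum_{j\in S}V_j$ over all $S\subseteq\{1,\dots,n\}$ without two consecutive elements. Then $\mathbf E\,W_n\ge gn$.*

**Proof.** We have $W_j=\max\{W_{j-1},W_{j-2}+V_j\}$ with $W_{-1}=W_0=0$. Let $D_0\in[0,1]$ be independent of the $V_j$, with $\Pr[D_0\le u]=G(u)$. Replacing $W_{-1}$ by $-D_0$ cannot increase $W_n$. The increments of the modified sequence satisfy $D_j=\max\{0,V_j-D_{j-1}\}$. If $D_{j-1}$ has distribution function $G$, then by (2)
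$$\Pr[D_j>u]=\int_0^{1-u}G(s)\,ds=1-G(u).$$
So every $D_j$ has this distribution. Its mean is $1-\int_0^1G=g$. □

## 4. Deterministic online algorithms

Let
$$\rho_{\rm det}(m)=1+\frac{1-\beta}{\max\{1+\beta m,\;1-\beta+2\beta m\}}.$$
For $\beta=0$, this equals 2 for every $m$.

**Theorem 5.** *For $m>0$, no deterministic algorithm is better than $\rho_{\rm det}(m)$-competitive on $m$-frequent sequences. For $m\ge1$, this holds even on $m$-anchored sequences with announcements.*

**Proof.** Let `A` be $\rho$-competitive with $\rho\le2-\beta$, and assume it is as in Observation 1(a). Fix a small $\varepsilon>0$. The adversary presents $n$ *bursts*. Burst $j$ lies in an open interval $I_j$ with midpoint $a_j$, where $I_1=(0,\frac12)$.

In the left half of $I_j$, the adversary presents tickets of price $\varepsilon$ until `A` buys a card, say at time $s_j$. It then presents a ticket of price $m$ at time $a_j$ and sets
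$$I_{j+1}=(s_j+1,\;a_j+1).$$
Thus `A` enters every burst without a valid card. It must eventually buy. Otherwise the adversary could finish with an arbitrarily expensive burst, and the cost ratio would tend to $1/\beta>2-\beta$ (to infinity if $\beta=0$).

We have $a_{j+1}<a_j+1$, and $a_{j+1}$ is determined before time $a_j$. So the sequence keeps the promise and can be announced.

Let $x_j$ be the total price of the uncovered tickets in burst $j$, and let $x$ be the average of the $x_j$. Then
$$\mathrm{net}_{\mathtt A}=n(1+x),\qquad p=n(x+\varepsilon+m).$$
An offline algorithm can cover any burst with one card. It can also serve bursts $j$ and $j+1$ together at net cost $1+x_j+\varepsilon$ by buying at $a_j$. Averaging over the two ways of pairing consecutive bursts, we get
$$\mathrm{net}_{\mathtt{OPT}}\le n\min\{1,(1+x+\varepsilon)/2\}+1.$$
Let $n\to\infty$ and then $\varepsilon\to0$. By (1), $\rho\ge\inf_{x\ge0}f(x)$, where
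$$f(x)=\frac{\beta(x+m)+(1-\beta)(1+x)}{\beta(x+m)+(1-\beta)\min\{1,(1+x)/2\}}.$$
The error terms vanish uniformly in $x$, since the denominator is at least $(1-\beta)/2$. The function $f$ is monotone on $[0,1]$ and increasing on $[1,\infty)$. Hence its infimum is $\min\{f(0),f(1)\}=\rho_{\rm det}(m)$. □

We use three simple algorithms. `NEVER` buys no card. `ALWAYS` buys at every request at which it has no valid card. `SUM` [6] buys at such a request, at time $t$, iff this request and the earlier uncovered requests in $(t-1,t]$ have total price at least 1.

**Theorem 6.** *On $m$-frequent sequences, the ratio $\rho_{\rm det}(m)$ is achieved by `SUM` if $m\le1$, and by `ALWAYS` if $m\ge1$.*

**Proof.** Suppose `SUM` buys $n$ cards and leaves requests of total price $U$ uncovered. Giving these requests their prices as weights is admissible, so $\mathrm{net}_{\mathtt{OPT}}\ge U$. Each purchase is triggered by a set of requests of total price at least 1. Two such sets are separated by a whole validity period, so no card meets both. Hence $\mathrm{net}_{\mathtt{OPT}}\ge n$. Finally, the promise gives $p\ge U+m(n-1)$.

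For $\rho=1+(1-\beta)/(1+\beta m)$ we have $\kappa=\beta/(1+\beta m)$, so $\kappa\le 1$, $\kappa m\le1$ and $\rho=2-\kappa-\kappa m$. Therefore
$$\mathrm{net}_{\mathtt{SUM}}-\kappa p\le(1-\kappa m)n+(1-\kappa)U+1\le\rho\,\mathrm{net}_{\mathtt{OPT}}+1.$$

Now let $m\ge1$ and suppose `ALWAYS` buys $n$ cards. Each of its first $n-1$ validity periods contains total price at least $m$, so $p\ge m(n-1)$. Among every second one of these periods, no card meets two. Hence $\mathrm{net}_{\mathtt{OPT}}\ge(n-1)/2$. For $\rho=\rho_{\rm det}(m)=R(\frac12,m)$ we have $1-\kappa m=\rho/2$, so
$$\mathrm{net}_{\mathtt{ALWAYS}}-\kappa p\le\rho(n-1)/2+1\le\rho\,\mathrm{net}_{\mathtt{OPT}}+1.$$
In both cases Observation 1(b) applies. □

Against the adversary of Theorem 5, both `SUM` and `OSUM` have $x\to1$ as $\varepsilon\to0$. So neither is optimal for a frequent traveler if $m>1$ and $\beta>0$.

**Theorem 7.** *For $M>1$, the optimal deterministic ratio on $M$-sporadic sequences is $\min\{2-\beta,\;M/(1-\beta+\beta M)\}$.*

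**Proof.** `SUM` is $(2-\beta)$-competitive on all sequences [6, Theorem 4]. `NEVER` achieves the second ratio because the weights $p_i/M$ are admissible.

For the lower bound, let $\varepsilon=M/N$ for a large integer $N$. At each multiple of $1/N$ at which `A` has no valid card, the adversary presents a ticket of price $\varepsilon$. This sequence is $M$-sporadic. Cut it into blocks, ending a block at a purchase or after $N$ tickets, whichever comes first.

A block without a purchase costs `A` exactly $M$, and can be served offline for $1-\beta+\beta M$. A block of total price $s$ which ends with a purchase costs `A` at least $s+1-\beta-\varepsilon$. It can be served offline for
$$\min\{s,1-\beta+\beta s\}\le\frac{s+1-\beta}{2-\beta}.$$
Let the number of blocks and then $N$ tend to infinity. □

## 5. Randomized online algorithms

We describe algorithms by fractional purchases. Let $X(t)$ be the amount bought up to and including time $t$. To obtain a randomized algorithm, draw $\xi$ uniformly from $[0,1)$ and buy a card whenever $X$ passes a point of $\xi+\mathbb Z$. The expected number of cards is at most $X(H)$. A request at time $t$ is covered with probability $\min\{1,X(t)-X(t-1)\}$.

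Our algorithms for frequent travelers spread their purchases along the greedy weight $Y$. Let $a_0<a_1<\cdots$ be times of tight requests with $a_0<1$ and $a_j-a_{j-1}\le1$. *Round $j$* is the interval $(a_{j-1},a_j]$, and its *weight* is $b=Y(a_j)-Y(a_{j-1})$. For $t$ in this round put
$$w(t)=Y(t)-Y(a_{j-1}),\qquad z(t)=Y(t-1)+1-Y(a_{j-1}).$$
Then $0\le w(t)\le z(t)\le z(a_j)=b\le1$. A request at time $t$ is tight iff $w(t)=z(t)$.

Let $h:[0,1]\to[0,1]$ be convex and decreasing, with $h(0)=1$ and $h(1)=0$. Convexity gives
$$h(u)+h(b)\le1+h(u+b)\qquad(0\le u\le1-b),\tag{3}$$
$$h(b)+h(1-b+w)\le h(w)\qquad(0\le w\le b).\tag{4}$$
For a round of weight $b$, define
$$F^-(w)=1-h(w),\qquad F^+(w)=1-h(b)-h(1-b+w).$$
Both functions are increasing and equal $1-h(b)$ at $w=b$. By (4), $0\le F^-\le F^+$.

Fix $F\in\{F^-,F^+\}$. The algorithm buys a whole card at the first request and another at $a_0$. At a request at time $t$ in a round, it raises the amount bought during that round to $F(w(t))$. Note that $F^-$ can be used without knowing $b$.

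**Lemma 8.** *The fractional purchases and the expected price of the uncovered requests in a round of weight $b$ sum to at most*
$$1-h(b)+\int_0^b\big(1-h(b)-F(w)\big)\,dw.$$

**Proof.** We first show by induction on $j$ that
$$X(a_j)-X(s)\ge h\big(1-Y(a_j)+Y(s)\big)\qquad(a_j-1\le s\le a_j).\tag{5}$$
For $j=0$, the left side is at least 1 if $s<a_0$, and both sides vanish if $s=a_0$. Now let $j\ge1$, and let round $j$ have weight $b$. The amount bought in this round is $1-h(b)$.

If $s\ge a_{j-1}$, put $w=Y(s)-Y(a_{j-1})$. At most $F^+(w)$ was bought in $(a_{j-1},s]$. Hence
$$X(a_j)-X(s)\ge1-h(b)-F^+(w)=h(1-b+w),$$
which is (5). If $s<a_{j-1}$, put $u=1-Y(a_j)+Y(s)\in[0,1-b]$. The induction hypothesis and (3) give
$$X(a_j)-X(s)\ge1-h(b)+h(u+b)\ge h(u).$$
This proves (5).

Consider a request at time $t$ in round $j$. By (5) for $j-1$ and $s=t-1$,
$$X(t)-X(t-1)\ge F(w(t))+h(z(t)).$$
If the request is tight, the right side is at least $F^-(w(t))+h(w(t))=1$, so the request is surely covered.

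Otherwise, its price equals its weight by Lemma 3. Since $z(t)\le b$, it is uncovered with probability at most $1-h(b)-F(w(t))$. This expression is nonnegative and decreasing in $w$, and $w(t)$ includes the weight of the request itself. So the sum over these requests is at most the integral. □

We now make two choices of $h$ and $F$.

- `LOG` uses $h(u)=1-\log_2(1+u)$ and $F=F^-$. The $a_j$ are the times of all tight requests.
- `SINE` uses $h(u)=(1-G(u))/\lambda^*$ and $F=F^+$. The $a_j$ are the times of the large requests, which are tight by Lemma 3.

With announcements, `SINE` is an online algorithm. Indeed, $a_j-1<a_{j-1}$, so the weight $b=Y(a_j-1)+1-Y(a_{j-1})$ is known when round $j$ begins.

**Lemma 9.** *On 1-frequent sequences, $\mathrm{net}_{\mathtt{LOG}}\le\mathrm{net}_{\mathtt{OPT}}/\ln2+O(1)$. On $m$-anchored sequences with announcements, $\mathrm{net}_{\mathtt{SINE}}\le\mathrm{net}_{\mathtt{OPT}}/\lambda^*+O(1)$.*

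**Proof.** For `LOG`, the bound of Lemma 8 equals
$$(1+b)\log_2(1+b)-\int_0^b\log_2(1+w)\,dw=\frac b{\ln2}.$$
For `SINE`, it equals $1-h(b)+\int_{1-b}^1h$. This vanishes at $b=0$, and by (2) its derivative is
$$\frac{G'(b)+1-G(1-b)}{\lambda^*}=\frac1{\lambda^*}.$$
So it equals $b/\lambda^*$. By Lemma 2, the weights of all rounds sum to at most $\mathrm{net}_{\mathtt{OPT}}$.

The first card covers all requests before time 1, so the cost up to $a_0$ is bounded, as is the whole cost if $H<1$. `LOG` may end with an unfinished round. By Lemma 3, this round has total price at most 1, and the amount bought in it is at most 1. □

This gives our upper bounds for $\beta=0$. For general $\beta$ we mix in simpler algorithms.

**Theorem 10.** *Let $m\ge1$. Randomized algorithms achieve the following competitive ratios:*

(a) *$R(\ln2,m)$ on $m$-frequent sequences;*

(b) *$R(\ln2,m+1)$ on $m$-anchored sequences;*

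(c) *$R(\lambda^*,m+1)$ on $m$-anchored sequences with announcements.*

**Proof.** Let $\rho$ be the claimed ratio. We choose one algorithm at random at the start. The probabilities below sum to 1 by Observation 1(c).

(a) Run `LOG` with probability $\rho\ln2$ and `ALWAYS` with probability $\kappa m$. Since $\mathrm{net}_{\mathtt{ALWAYS}}\le p/m+1$, the net cost is at most $\rho\,\mathrm{net}_{\mathtt{OPT}}+\kappa p+O(1)$.

(b), (c) Suppose there are $n$ large requests and the other requests have total price $s$. Then $p\ge mn+s$. Each card of `ALWAYS` covers a different large request, so $\mathrm{net}_{\mathtt{ALWAYS}}\le n$.

Let `HALF` buy at the first request and at every second large request, with the parity chosen by a fair coin. It covers all large requests, and it covers every other request with probability at least $\frac12$. Hence $\mathrm{net}_{\mathtt{HALF}}\le(n+s)/2+1$.

Run `HALF` with probability $2\kappa$ and `ALWAYS` with probability $\kappa(m-1)$. In case (b), run `LOG` with probability $\rho\ln2$. In case (c), run `SINE` with probability $\rho\lambda^*$. The net cost is at most
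$$\rho\,\mathrm{net}_{\mathtt{OPT}}+\kappa(n+s)+\kappa(m-1)n+O(1)\le\rho\,\mathrm{net}_{\mathtt{OPT}}+\kappa p+O(1).$$
In all cases Observation 1(b) applies. □

For a sporadic traveler, we limit the probability of holding a card.

**Theorem 11.** *Let $M>1$ and $\delta=\min\{M-1,1\}$. There is a randomized algorithm which is $R(1-\delta e^{-\delta},1)$-competitive on $M$-sporadic sequences.*

**Proof.** Put $\lambda=1-\delta e^{-\delta}$, $\alpha=1/\lambda-1$ and $\theta=\alpha(e^\delta-1)$. Then $1-\theta=(1-\delta)/\lambda\ge0$.

The algorithm `CAP` keeps its amount of valid cards at most $\theta$. If this amount is $v$ when request $i$ arrives, it puts
$$x_i=\min\Big\{p_i,\;\ln\frac{\alpha+\theta}{\alpha+v}\Big\}$$
and raises the amount to $v'=(\alpha+v)e^{x_i}-\alpha$. We have $v'-v\le(\alpha+v')x_i$, and $v'=\theta$ if $x_i<p_i$. So the net cost of this request is at most
$$(\alpha+v')x_i+(1-v')x_i+(1-\theta)(p_i-x_i)=\frac{\delta x_i+(1-\delta)p_i}{\lambda}.$$

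We claim that the weights $\delta x_i+(1-\delta)p_i$ are admissible. Each lies in $[0,p_i]$. Fix an interval $[t,t+1)$, and let $u$ be the amount bought in it so far. Since $u\le v$, request $i$ multiplies $\alpha+u$ by at least $e^{x_i}$. This quantity starts at $\alpha$ and never exceeds $\alpha+\theta=\alpha e^\delta$. So the $x_i$ in the interval sum to at most $\delta$. Its weight is therefore at most $\delta^2+(1-\delta)M=1$.

By Lemma 2, $\mathrm{net}_{\mathtt{CAP}}\le\mathrm{net}_{\mathtt{OPT}}/\lambda$. For $\rho=R(\lambda,1)$, run `CAP` with probability $\rho\lambda$ and `NEVER` with probability $\kappa$, and apply Observation 1. □

We turn to the lower bounds. In each of them we fix a random request sequence on which no online purchase has a positive expected profit. A competitive guarantee against an oblivious adversary remains valid after averaging over this sequence.

**Theorem 12.** *For $m\ge1$, no randomized algorithm is better than $R(\lambda^*,m+1)$-competitive on $m$-anchored sequences, even with announcements.*

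**Proof.** Fix an integer $N\ge2$. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1]$, and put $K_j=\lceil NU_j\rceil$.

There are $n$ bursts. Burst $j$ consists of requests at equally spaced times $s_{j,1}<\dots<s_{j,N+1}=a_j$ inside an open interval $I_j$. The first $N$ requests are *small* and have price $1/N$. The last has price $m$. We take $I_1=(0,\ell)$ for some $0<\ell\le\frac12$, and
$$I_{j+1}=(s_{j,K_j}+1,\;s_{j,K_j+1}+1).$$
Then $I_j\subseteq(j-1,j-1+\ell)$ and $a_{j+1}<a_j+1$, so the sequence is $m$-anchored. A card bought at $s_{j,r}$ covers all of burst $j+1$ if $K_j<r$, and none of it otherwise. It never reaches burst $j+2$.

*The online cost.* For $r\le N$, the decision to buy at $s_{j,r}$ is independent of $K_j$, because $a_{j+1}$ has not yet been announced. Given such a purchase, the expected total price of the small requests which the card covers is at most
$$\frac{N-r+1}{N}+\Pr[K_j<r]=1.$$
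A card bought at $a_j$ covers small requests of total price at most 1. Each card adds 1 to the net cost, and the small requests have total price $n$. Hence every online algorithm `A` satisfies
$$\mathbf E\,\mathrm{net}_{\mathtt A}\ge n.$$

*The offline cost.* One card covers any single burst. Bursts $j$ and $j+1$ can also be served together by buying at $s_{j,K_j+1}$, at net cost $1+K_j/N$. Compared with two cards, this saves at least $(1-U_j)-1/N$. We can do this for any set of indices $j\le n-1$ without two consecutive elements. By Lemma 4 with $V_j=1-U_j$,
$$\mathbf E\,\mathrm{net}_{\mathtt{OPT}}\le n-g(n-1)+n/N\le(\lambda^*+1/N)\,n+1.$$

Since $p=n(m+1)$, the theorem follows from (1) as $n$ and then $N$ tend to infinity. □

So the algorithm of Theorem 10(c) is optimal. The same construction applies when large requests are much closer together.

**Theorem 13.** *Let $\beta=0$ and let $k\ge1$ be an integer. Consider the 1-anchored sequences in which the first large request occurs before time $1/k$ and consecutive large requests are less than $1/k$ apart. On these sequences, `ALWAYS` is $(1+1/k)$-competitive, and no randomized algorithm is better than $\big(1+1/(\sqrt k+1)^2\big)$-competitive.*

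**Proof.** Give weight 1 to the first large request. Then repeatedly give weight 1 to the first large request at distance at least 1 after the previously chosen one. These weights are admissible, and successive chosen requests are less than $1+1/k$ apart. So $\mathrm{net}_{\mathtt{OPT}}\ge H/(1+1/k)-O(1)$, while `ALWAYS` buys at most $H+1$ cards.

For the lower bound, use the sequence of Theorem 12 with $m=1$ and $\ell=1/(k+1)$. Add requests of price 1 at the times
$$a_{j,r}=a_j+\tfrac rk(a_{j+1}-a_j),\qquad 1\le r<k.$$
Since $1-\ell<a_{j+1}-a_j<1$, consecutive large requests are more than $\ell$ and less than $1/k$ apart. Thus $a_{j,r}\in(j-1+\ell,j)$. A card bought there meets only one burst, so $\mathbf E\,\mathrm{net}_{\mathtt A}\ge n$ still holds.

Call the requests in $(j-1,j)$ *year $j$*. One card covers any such year. Alternatively, buy $k$ cards at the times
$$s_{j,K_j+1},\quad a_{j+1,1},\quad a_{j+2,2},\quad\dots,\quad a_{j+k-1,k-1}.$$
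The first covers $a_{j+1}$, and $a_{i+1,r}<a_{i,r}+1$ for all $i$ and $r$. So these cards cover the $k+1$ years $j,\dots,j+k$, except for $K_j$ small requests.

Split the years into groups of $k+q$, where $q=\lceil\sqrt k\rceil$. In each group, use this alternative for the index $j$ with the smallest $U_j$ among the first $q$ years. The expected saving per group is at least $q/(q+1)-1/N$. In the limit, the ratio is at least
$$\Big(1-\frac{q}{(q+1)(k+q)}\Big)^{-1}=1+\frac1{k+q+k/q}\ge1+\frac1{(\sqrt k+1)^2}.\qquad□$$

Finally, a truncation of the usual ski-rental distribution shows that Theorem 11 is optimal.

**Theorem 14.** *Let $M>1$ and $\delta=\min\{M-1,1\}$. No randomized algorithm is better than $R(1-\delta e^{-\delta},1)$-competitive on $M$-sporadic sequences.*

**Proof.** Place $n$ independent bursts in the intervals $[3j,3j+1)$. A burst has up to $N$ tickets of price $\varepsilon=\delta/N$ at fixed times, and it stops after each of them with probability $\varepsilon$. If it survives all $N$, it ends with a ticket of price 1. Its total price is at most $1+\delta\le M$.

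By backward induction, the expected price of the rest of a burst, counted from any request which occurs, is exactly 1. So $\mathbf E\,p=n$ and, as before, $\mathbf E\,\mathrm{net}_{\mathtt A}\ge n$. Compared with `NEVER`, the offline algorithm saves $\delta$ on each complete burst. Hence
$$\mathbf E\,\mathrm{net}_{\mathtt{OPT}}\le n\big(1-\delta(1-\delta/N)^N\big).$$
Apply (1) and let $n$ and $N$ tend to infinity. □

## 6. Conclusions

Knowing that she is $M$-sporadic improves a traveler's deterministic ratio exactly when $M<(2-\beta)/(1-\beta)$. It improves her randomized ratio exactly when $M<2$. For a frequent traveler and $\beta=0$, the choice of starting dates alone forces the deterministic ratio 2 and a randomized ratio of at least $(1+\cot\frac12)/2$.

We have matched this randomized lower bound only for anchored sequences with announcements. Without announcements a gap remains, which is below 2% for $\beta=0$. We have not determined the randomized ratio for $0<m<1$. The adversary of Theorem 12 gives the dates away, while `LOG` leaves slack in (5) after a round of weight less than 1. This suggests that neither bound is final.

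**Conjecture 15.** *For $\beta=0$ and without announcements, the optimal randomized ratio on 1-frequent sequences lies strictly between $(1+\cot\frac12)/2$ and $1/\ln2$.*
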